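# Approximating the Nearest Positive Semidefinite Matrix on a Bounded-Degree Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

We make a symmetric $n\times n$ matrix $A$ positive semidefinite by a correction with a prescribed bounded-degree pattern. The Frobenius norm of the correction is within a factor $1+\varepsilon$ of the minimum $\delta$, up to an additive tolerance. The method is randomized and is analysed in exact arithmetic. For fixed degree and $\varepsilon$, and tolerance $n^{-O(1)}\|A\|_F$, we obtain two bounds. If $A$ has the prescribed pattern, $n(\|A\|_F/\delta)^{1/2}\log^{O(1)}n$ operations suffice, with no factorization and no fill-in, and the square root cannot be improved by local algorithms. For arbitrary $A$, a bounded number of Cholesky factorizations and $n^{3/8}\log^{O(1)}n$ triangular solves suffice. For planar matrices this totals $O(n^{3/2})$ operations, the order of one nested dissection factorization.

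KEY WORDS matrix nearness problems; sparse semidefinite matrices; diagonally dominant matrices; modified Cholesky factorization

## 1. Introduction

Let $A$ be a real symmetric $n\times n$ matrix, $n\ge2$, and let $G$ be a graph on $\{1,\dots,n\}$ whose degrees are less than $d$. Let $S_G$ be the space of symmetric matrices whose off-diagonal nonzeros lie on edges of $G$. We study the problem

$$\min\|E\|_F \tag{1.1}$$

subject to

$$E\in S_G,\qquad A+E\succeq0 .$$

It has a unique solution $E^*$, and we put $\delta=\|E^*\|_F$. If $G$ is the graph of $A$, then $A+E^*$ is the nearest positive semidefinite matrix without fill-in. If $G$ has no edges, then $E^*$ is the smallest diagonal modification of $A$. We write $\langle X,Y\rangle=\operatorname{trace}(X^TY)$, and $\|\cdot\|$ for the Euclidean or spectral norm. Inequalities between vectors are componentwise.

Without the sparsity constraint, an eigendecomposition solves (1.1) [9]. Modified Cholesky methods [5,7,17] are cheaper, but do not guarantee a nearly minimal correction, and their factors fill in. For a recent survey of nearness problems see [15].

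To avoid both eigenvalues and fill-in, Mendoza, Raydan and Tarazaga [13] proposed projecting onto the cone $SDD^+$ of symmetric diagonally dominant matrices with nonnegative diagonal. This substitute can be far from optimal. The pentadiagonal Toeplitz matrix with rows $(1,-4,6,-4,1)$ is positive definite, so $\delta=0$. Yet each interior row must move by at least $4/\sqrt5$ to become dominant, which is more than a fifth of its norm.

Problem (1.1) itself can be treated by interior point methods [2], or by splitting methods that compute eigendecompositions on the cliques of a chordal extension [19]. The interior point bounds in [8,20] are strong for small treewidth, but exceed $n^2$ on a square grid. Matrix multiplicative weights methods [3,11] exploit sparsity, but their guarantees for problems of this type are additive at the scale of $A$. Converting them to relative accuracy costs a power of $\|A\|_F/\delta$, which is large precisely when $A$ is nearly semidefinite. For instance, the exponent of the inverse accuracy in [11] is $3.5$. We know of no earlier subquadratic bound for a $(1+\varepsilon)$-approximation on a square grid when $\|A\|_F/\delta$ is an arbitrary polynomial in $n$.

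Let $0<\varepsilon\le1/2$ and $0<\tau\le\|A\|_F$. With probability at least $1-1/n$, our algorithm returns a feasible $E$ with

$$\|E\|_F^2\le(1+\varepsilon)\delta^2+\tau^2. \tag{1.2}$$

Since the feasible set is convex, this also gives $\|E-E^*\|_F^2\le\varepsilon\delta^2+\tau^2$. Throughout, $\mathcal L$ denotes a quantity bounded by a fixed polynomial in $d$, $1/\varepsilon$ and $\log(n\|A\|_F/\tau)$. We count exact real operations, including square roots, and prove the following.

- If $A\in S_G$, then $n\,(\|A\|_F/(\delta+\tau))^{1/2}\mathcal L$ operations and $n\mathcal L$ storage suffice (Theorem 4.1). The square root is optimal for local algorithms (Theorem 4.3).
- For any $A$ and any $q\ge2$, it suffices to compute $O(1+\log_q(n\|A\|_F/\tau))$ Cholesky factorizations of shifts of $A$ and to perform $q^{1/2}n^{1/4}\mathcal L$ solves (Theorem 4.2).

Diagonal dominance remains central, but we impose it on successive corrections instead of on the answer. Section 2 computes one such correction. Section 3 combines these corrections in a projected gradient method. Section 4 gives the two implementations and the lower bound, and Section 5 contains concluding remarks.

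Several ingredients are borrowed. Matrix multiplicative weights with random sketches come from [3], and were combined with a sequence of preconditioners in [10]. The stability of regularized sample averages is studied in [18]. Proximal steps with geometrically increasing weights are used in [6] to improve stochastic estimates. Here we apply the weights to a uniformly bounded resolvent, and reduce each response to a few smooth convex problems.

## 2. Diagonally dominant corrections

Let $e$ range over the $m\le dn$ vertices and edges of $G$. Put $a_e=\mathbf e_i$ if $e=\{i\}$ and $a_e=\mathbf e_i+\mathbf e_j$ if $e=\{i,j\}$, where the $\mathbf e_i$ are the coordinate vectors. Then

$$M(x)=\sum_e x_ea_ea_e^T$$

is a bijection from $\mathbb R^m$ to $S_G$. If $x\ge0$, then $M(x)\in SDD^+$, and in particular $M(x)\succeq0$.

In this section we are given a symmetric matrix $B$ and seek a short vector $x\ge0$ with $B+M(x)\succeq0$. We are also given positive vectors $c,u\in\mathbb R^m$, a positive definite matrix $P$ and numbers $\rho,\chi$. With $C=M(c)$ and $S=B+C$, we assume that

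$$S\succeq \tfrac12C,\qquad \|c\|\le\rho,\qquad P\preceq S,\qquad S+3M(u)\preceq\chi P. \tag{2.1}$$

Let $\mathcal B=\{x:0\le x\le u\}$, let $c_{\min}=\min_e c_e$, and fix $0<\xi\le1/10$. A *step* consists of one product with $B$, one solve with $P$ and $O(m)$ further operations. Dividing $B,c,u,P$ by $\rho$, we assume $\rho=1$ until the statement of Theorem 2.1.

We use four standard results.

**(T1) Random signs [1].** Let $\Omega$ be an $m\times r$ matrix of independent uniform signs. For fixed $z\in\mathbb R^m$ and $0<\theta<1$, the number $\|\Omega^Tz\|^2/r$ lies between $(1-\theta)\|z\|^2$ and $(1+\theta)\|z\|^2$, except with probability at most $2e^{-r\theta^2/12}$.

**(T2) Accelerated gradients [14].** Suppose that, in some Euclidean norm, $H$ is $\mu$-strongly convex and has a $\chi\mu$-Lipschitz gradient. For $0<t<1$, $O(\sqrt\chi\log(2/t))$ iterations reduce $H-\min H$ by a factor $t$.

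**(T3) Chebyshev iteration [16].** If $P\preceq X\preceq\chi P$, then $O(\sqrt\chi\log(2/t))$ preconditioned iterations apply a fixed symmetric matrix lying between $(1-t)X^{-1}$ and $(1+t)X^{-1}$.

**(T4) Matrix multiplicative weights [3].** Let $N_0,\dots,N_{T-1}$ be symmetric $m\times m$ matrices of norm at most $2$, and let $0<\eta\le1/2$. Put $Y_t=\eta\sum_{s<t}N_s$ and $W_t=e^{Y_t}/(1+\operatorname{trace}e^{Y_t})$. Then

$$\max\Big\{0,\lambda_{\max}\Big(\sum_tN_t\Big)\Big\}\le\sum_t\langle W_t,N_t\rangle+4\eta T+\frac{\log(m+1)}\eta .$$

Indeed, by the Golden–Thompson inequality, round $t$ multiplies $1+\operatorname{trace}e^{Y_t}$ by at most $1+\eta\langle W_t,N_t\rangle+4\eta^2$.

The components of a good $x$ may be much larger than those of $c$. Applying (T4) directly to $B+M(x)$ would therefore take too many rounds. Instead, let $F$ be the $n\times m$ matrix with columns $\sqrt{c_e}\,a_e$, so that $FF^T=C$, and define

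$$R(x)=F^T(S+M(x))^{-1}F .$$

**Lemma 2.1.** *On $x\ge0$ the map $R$ is convex in the semidefinite order, and $0\preceq R(x)\preceq2I$. Moreover:*

1. *If $B+M(x)\succeq0$, then $R(x)\preceq I$.*
2. *If $R(x)\preceq(1+\xi)I$, then $B+M(x+\xi c)\succeq0$.*

*Proof*
Inversion is convex on positive definite matrices [4]. For $t>0$, the inequality $R(x)\preceq tI$ is equivalent to $C\preceq t(S+M(x))$. Take $t=2$, $t=1$ and $t=1+\xi$ in turn. In the last case use $1/(1+\xi)\ge1-\xi$. ∎

We next minimize one weighted average of $R$. Fix a symmetric $m\times m$ matrix $\Pi$ with $\|\Pi\|_F^2\le2$, put $L=F\Pi$, and define

$$\psi(x)=\langle\Pi^2,R(x)\rangle=\operatorname{trace}L^T(S+M(x))^{-1}L .$$

On $\mathcal B$ this function is convex, with values in $[0,4]$. Its gradient is $-\gamma(x)$, where

$$\gamma_e(x)=\|L^T(S+M(x))^{-1}a_e\|^2 .$$

Since $C\preceq2(S+M(x))$, we have $\sum_ec_e\gamma_e(x)\le2\psi(x)$. Hence

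$$\|\nabla\psi(x)\|\le8/c_{\min}. \tag{2.2}$$

For $p\in\mathcal B$ and $\lambda\ge\xi$, consider the problem

$$\min\{\psi(x)+\tfrac\lambda2\|x-p\|^2:x\in\mathcal B\}. \tag{2.3}$$

Comparison with $x=p$ shows that its solution $x^\dagger$ satisfies

$$\|x^\dagger-p\|\le3/\sqrt\lambda. \tag{2.4}$$

The matrix $L$ has too many columns to work with. We replace it by $\hat L=L\Omega/\sqrt r$, with $\Omega$ as in (T1). Denote the resulting function, negative gradient and solution of (2.3) by $\hat\psi$, $\hat\gamma$ and $\hat x$.

**Lemma 2.2.** *Except with probability at most $2me^{-r\theta^2/12}$, we have $\|\hat x-x^\dagger\|\le3\theta/\sqrt\lambda$.*

*Proof*
Because $p\ge0$ and $\gamma\ge0$, the optimality conditions for (2.3) are

$$x^\dagger_e=\min\{u_e,\ p_e+\gamma_e(x^\dagger)/\lambda\}. \tag{2.5}$$

The point $x^\dagger$ does not depend on $\Omega$. By (T1), outside an event of the stated probability, $|\hat\gamma_e(x^\dagger)-\gamma_e(x^\dagger)|\le\theta\gamma_e(x^\dagger)$ for every $e$.

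Put $v=\lambda(x^\dagger-p)\ge0$. The gradient of the sampled objective at $x^\dagger$ is $v-\hat\gamma(x^\dagger)$.

- If $x^\dagger_e<u_e$, then $v_e=\gamma_e(x^\dagger)$, so component $e$ of this gradient has modulus at most $\theta v_e$.
- If $x^\dagger_e=u_e$, then $v_e\le\gamma_e(x^\dagger)$, so this component is at most $\theta v_e$. If it is negative, a normal vector to $\mathcal B$ cancels it.

Thus the sampled objective, restricted to $\mathcal B$, has a subgradient of norm at most $\theta\|v\|$ at $x^\dagger$. Strong convexity gives $\|\hat x-x^\dagger\|\le\theta\|x^\dagger-p\|$, and (2.4) finishes the proof. ∎

The sampled problem can be solved at a cost that does not depend on $\lambda$.

**Lemma 2.3.** *Given $\hat L$, a point of $\mathcal B$ within distance $\theta/\sqrt\lambda$ of $\hat x$ can be computed in $O\big(r\sqrt\chi\log(m/(\xi\theta c_{\min}))\big)$ steps.*

*Proof*
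For $V\in\mathbb R^{n\times r}$ write $\|V\|_S^2=\langle V,SV\rangle$, and similarly for $C$ and $P$. Define

$$h_e(s)=\int_0^s\min\{u_e,p_e+t/\lambda\}\,dt,\qquad x_e(V)=h_e'(\|V^Ta_e\|^2),$$

$$H(V)=\|V\|_S^2-2\langle\hat L,V\rangle+\sum_eh_e(\|V^Ta_e\|^2).$$

Then $\nabla H(V)=2(S+M(x(V)))V-2\hat L$, which costs $O(r)$ steps.

The function $z\mapsto h_e(\|z\|^2)$ is continuously differentiable. Where $p_e+\|z\|^2/\lambda>u_e$, its Hessian is $2u_eI$. Where the reverse inequality holds, its Hessian is

$$2(p_e+\|z\|^2/\lambda)I+4zz^T/\lambda,$$

which lies between $0$ and $6u_eI$. Therefore the curvature of $H$ lies between $2S$ and $2S+6M(u)$. By (2.1), (T2) applies in the norm $\|\cdot\|_P$ with ratio $\chi$.

The minimizer $\hat V$ of $H$ satisfies $\hat V=(S+M(x(\hat V)))^{-1}\hat L$. So $x(\hat V)$ satisfies the sampled form of (2.5), and equals $\hat x$. Since each $h_e$ is nonnegative,

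$$\|\hat V\|_S^2\le H(0)-H(\hat V)\le\langle\hat L,S^{-1}\hat L\rangle\le m\psi(0)\le4m .$$

Run (T2) from $V=0$ with reduction factor $t$. The result satisfies $\|V-\hat V\|_S\le\sqrt{4mt}$ and $\|V+\hat V\|_S\le3\sqrt{4m}$. Each $h_e'$ is $1/\lambda$-Lipschitz, so the Cauchy–Schwarz inequality and $C\preceq2S$ give

$$\lambda c_{\min}\|x(V)-\hat x\|\le\|V-\hat V\|_C\,\|V+\hat V\|_C\le24m\sqrt t .$$

Choose $t=\xi(\theta c_{\min}/(24m))^2$ and recall that $\lambda\ge\xi$. ∎

These two lemmas locate the minimizer accurately in the Euclidean norm. This does not yet control $\psi$, because the constant in (2.2) may be a power of $n$. We remove the remaining error by repeating the computation on smaller and smaller scales. Put

$$Q=100/\xi^2,\qquad J=\big\lceil\log_2\big(1/(c_{\min}\sqrt\xi)\big)\big\rceil,\qquad\theta=1/(Q^2J).$$

**Algorithm 2.1.** *Given $\Pi$, set $p_0=0$. For $k=0,\dots,J$:*

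Step 1. Set $\lambda_k=\xi Q^{2k}$ and draw a new sign matrix $\Omega$.

Step 2. Obtain $p_{k+1}$ from Lemma 2.3 with $p=p_k$ and $\lambda=\lambda_k$.

*Return $p_{J+1}$.*

**Lemma 2.4.** *Except with probability at most $2m(J+1)e^{-r\theta^2/12}$, the output $p$ of Algorithm 2.1 satisfies*

$$\psi(p)+\tfrac\xi2\|p\|^2\le\min_{x\in\mathcal B}\big\{\psi(x)+\tfrac\xi2\|x\|^2\big\}+\xi^2 .$$

*Proof*
Let $x^\dagger_k$ solve (2.3) for $p_k$ and $\lambda_k$. The minimum in the statement is attained at $x^\dagger_0$. Apply Lemma 2.2 conditionally on the earlier samples, and then Lemma 2.3. Outside an event of the stated probability,

$$\|p_{k+1}-x^\dagger_k\|\le4\theta/\sqrt{\lambda_k}\qquad(0\le k\le J). \tag{2.6}$$

Using $x^\dagger_k$ as a competitor in problem $k+1$, we obtain

$$\psi(x^\dagger_{k+1})\le\psi(x^\dagger_k)+8Q^2\theta^2 .$$

Since $\sqrt{\lambda_J}\ge1/c_{\min}$, inequalities (2.2) and (2.6) give $\psi(p)\le\psi(x^\dagger_J)+32\theta$. Altogether,

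$$\psi(p)\le\psi(x^\dagger_0)+40/Q^2 .$$

By (2.4) and (2.6), $\|p_{k+1}-p_k\|\le4/\sqrt{\lambda_k}$. Hence

$$\sqrt\xi\,\|p-x^\dagger_0\|\le4\theta+4\sum_{k\ge1}Q^{-k}\le12/Q .$$

Also $\sqrt\xi\,\|x^\dagger_0\|\le3$, so $\frac\xi2\|p\|^2\le\frac\xi2\|x^\dagger_0\|^2+37/Q$. The two errors sum to less than $\xi^2$. ∎

We can now enforce the semidefinite constraint. Put $\eta=\xi^2/8$ and $T=\lceil16\xi^{-4}\log(m+1)\rceil$.

**Algorithm 2.2.** *For $t=0,\dots,T-1$, with $Y_t$ and $W_t$ as in (T4):*

Step 1. Choose a polynomial $\Pi_t$ in $Y_t$ such that $(1-\xi^2)W_t\preceq\Pi_t^2\preceq(1+\xi^2)W_t$.

Step 2. Obtain $x_t$ from Algorithm 2.1 with $\Pi=\Pi_t$.

Step 3. Use (T3) to define a symmetric $N_t$ with $\|N_t-(R(x_t)-I)\|\le\xi^2$.

*Return $x=\bar x+\xi c$, where $\bar x=T^{-1}\sum_tx_t$.*

The matrices $N_t$, $Y_t$ and $\Pi_t$ are never formed. They are only applied to vectors.

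**Theorem 2.1.** *Assume (2.1), and let $x^\circ\in\mathcal B$ satisfy $B+M(x^\circ)\succeq0$ and $\|x^\circ\|\le\rho$. For $0<\omega<1$, Algorithm 2.2 can be implemented so that, with probability at least $1-\omega$, its output satisfies*

$$x\ge0,\qquad B+M(x)\succeq0,\qquad\|x\|^2\le\|x^\circ\|^2+13\xi\rho^2 .$$

*It takes $\sqrt\chi\,\mathcal K$ steps and stores $m\mathcal K$ numbers, where $\mathcal K$ is polynomial in $1/\xi$ and $\log(m\rho/(\omega c_{\min}))$.*

*Proof*
Normalize $\rho=1$ and take $r=\lceil12\theta^{-2}\log(2mT(J+2)/\omega)\rceil$.

We first describe Step 1. By Lemma 2.1, $\|N_t\|\le2$, so $\|Y_t\|\le2\eta T$. A Taylor polynomial $Z_t$ of degree $O(\eta T+\log(1/\xi))$ approximates $e^{Y_t/2}$ with relative error at most $\xi^2/10$ on every eigenvalue. Applying (T1) to its rows estimates $\|Z_t\|_F^2$ with relative error $\theta$. Let $z_t$ be one plus this estimate, rounded with relative error at most $\xi^2/10$. Then $\Pi_t=Z_t/\sqrt{z_t}$ has the required property, and in particular $\|\Pi_t\|_F^2\le2$.

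In all, (T1) is used $mT(J+2)$ times, so the failure probability is at most $\omega$. A product with one $N_s$ costs $O(\sqrt\chi\log(1/\xi))$ steps. Each $\hat L$ is formed before Lemma 2.3 is applied, so the factors $\sqrt\chi$ from (T2) and (T3) add and do not multiply. The bounds on work and storage follow.

Suppose that no failure occurs. Since $R(x^\circ)\preceq I$, Lemma 2.4 gives

$$\tfrac\xi2\|x_t\|^2+\langle\Pi_t^2,R(x_t)-I\rangle\le\tfrac\xi2\|x^\circ\|^2+\xi^2 .$$

The matrix $\Pi_t^2-W_t$ has trace norm at most $\xi^2$, while $\|R(x_t)-I\|\le1$ and $\operatorname{trace}W_t\le1$. Therefore

$$\tfrac\xi2\|x_t\|^2+\langle W_t,N_t\rangle\le\tfrac\xi2\|x^\circ\|^2+3\xi^2 .$$

Average over $t$ and apply (T4), whose error per round is at most $\xi^2$. By convexity, $R(\bar x)-I\preceq T^{-1}\sum_tN_t+\xi^2I$. It follows that

$$\tfrac\xi2\|\bar x\|^2+\max\{0,\lambda_{\max}(R(\bar x))-1\}\le\tfrac\xi2\|x^\circ\|^2+5\xi^2 .$$

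The right-hand side is at most $\xi$, so Lemma 2.1 gives $B+M(x)\succeq0$. We also obtain $\|\bar x\|^2\le\|x^\circ\|^2+10\xi\le2$. Adding $\xi c$ increases the squared norm by at most $3\xi$. ∎

## 3. Projection onto the sparse semidefinite matrices

We return to (1.1). Put $\beta=2\sqrt d$. The Cauchy–Schwarz inequality, applied row by row, gives

$$\beta^{-1}\|y\|\le\|M(y)\|_F\le\beta\|y\|. \tag{3.1}$$

Write $E^*=M(y^*)$. Our task is to minimize $f(y)=\frac12\|M(y)\|_F^2$ subject to $A+M(y)\succeq0$. Increasing a component of $y$ preserves feasibility. Consequently, the projection in a projected gradient step only adds a nonnegative vector, and Theorem 2.1 can replace it.

Scale $A$ and $\tau$ by a power of two so that $1/2<\|A\|_F\le1$. Let $A_i$ be the $i$th row of $A$, and put

$$\alpha_i=\|A_i\|+n^{-1/2},\qquad\xi=\frac{\varepsilon}{1000\beta^{12}},\qquad k_0=\lceil2\beta^4\log(2n/\tau^2)\rceil .$$

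The algorithm has an NF version, which uses no factorization and requires $A\in S_G$, and an F version, which allows any $A$.

**Algorithm 3.1.** *Choose $y$ with $M(y)=I$. Repeat $k_0$ times:*

Step 1. Choose a power of two $\nu$ with $\|M(y)\|_F+\tau\le\nu\le2(\|M(y)\|_F+\tau)$.

Step 2. Set $g=\beta^{-2}\nabla f(y)$, that is, $g_e=\beta^{-2}a_e^TM(y)a_e$. Set $B=A+M(y-g)$ and

$$s_i=\nu\alpha_i+\sum_{e\ni i}(|y_e|+|g_e|),\qquad c_e=2\min_{i\in e}s_i,\qquad\rho=2\beta^3\nu .$$

Step 3. In the NF version set $u=Kc$, where $K=1+\beta/\nu$. In the F version set $u_e=\rho$ for all $e$.

Step 4. Obtain $x$ from Theorem 2.1 with $\omega=1/(nk_0)$, and replace $y$ by $y-g+x$.

*Return $E=M(y)$.*

The choice of $P$ and $\chi$ affects only the cost, and is made in Section 4. The next lemma justifies the upper bound $u$ in the NF version.

**Lemma 3.1.** *If $A\in S_G$, then $\|E^*_i\|\le\|A_i\|$ for every $i$. Consequently $|y^*_e|\le\beta\min_{i\in e}\alpha_i$.*

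*Proof*
Multiplying row and column $i$ of $A+E^*$ by $1+t$ preserves its pattern and its semidefiniteness. The derivative at $t=0$ of the squared distance to $A$ must therefore vanish. This gives $\langle E^*_i,A_i+E^*_i\rangle=0$, and hence the first claim. The second follows from $y^*_{\{i,j\}}=E^*_{ij}$ and $y^*_{\{i\}}=E^*_{ii}-\sum_{j\ne i}E^*_{ij}$. ∎

**Lemma 3.2.** *Suppose that $y$ is feasible at the start of an iteration. Then*

$$S\succeq\tfrac12C\succeq\operatorname{diag}(s)\succeq\frac{\nu}{\sqrt n}I,\qquad\|c\|\le\rho,\qquad \frac{\rho}{c_{\min}}\le\beta^3\sqrt n .$$

*Moreover, with $h=y^*-y$, the vector $x^\circ=\max\{0,\ g+\beta^{-4}h\}$ satisfies the hypotheses of Theorem 2.1.*

*Proof*
Since $c/2\ge|y|+|g|$, we have $S-C/2=A+M(y)+M(c/2-g)\succeq0$. Keeping only the vertex terms of $C$ gives $C/2\succeq\operatorname{diag}(s)$. The inequality $s_i\ge\nu/\sqrt n$ gives the remaining matrix inequality and the bound on $c_{\min}$.

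By (3.1), $\|y\|\le\beta\nu$ and $\|g\|\le\nu/\beta$. Also $\|\alpha\|\le2$. Each $i$ belongs to at most $d$ indices $e$, so

$$\|s\|\le2\nu+\beta(\|y\|+\|g\|)\le2\beta^2\nu,\qquad\|c\|\le\beta\|s\|\le\rho .$$

The vector $y+\beta^{-4}h$ is feasible by convexity, and $y-g+x^\circ$ dominates it. Thus $B+M(x^\circ)\succeq0$. Since $\delta\le\nu$, we have $\|h\|\le2\beta\nu$, and so $\|x^\circ\|\le\nu\le\rho$. This proves $x^\circ\le u$ in the F version. In the NF version, Lemma 3.1 gives

$$x^\circ\le|g|+|y|+|y^*|\le\tfrac12c+\frac{\beta}{2\nu}c\le Kc .$$

∎

**Theorem 3.1.** *Let $A$ be symmetric, with $A\in S_G$ in the NF version. Suppose that $P$ and $\chi$ satisfy the last two conditions of (2.1) at every feasible iterate. Then, with probability at least $1-1/n$, all iterates of Algorithm 3.1 are feasible, $\delta+\tau\le\nu\le6\sqrt n$ throughout, and the output satisfies (1.2).*

*Proof*
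The initial point is feasible because $\|A\|\le1$. By Lemma 3.2 and induction, with probability at least $1-1/n$ every call to Theorem 2.1 succeeds and every iterate is feasible. We work on this event.

Let $y^+=y-g+x$. By (3.1) and Theorem 2.1,

$$
\begin{aligned}
f(y^+)-f(y)&\le\tfrac12\beta^2(\|x\|^2-\|g\|^2)\\
&\le\tfrac12\beta^2(\|g+\beta^{-4}h\|^2-\|g\|^2)+26\beta^8\xi\nu^2\\
&\le\beta^{-4}\big(\nabla f(y)^Th+\tfrac12\|M(h)\|_F^2\big)+26\beta^8\xi\nu^2 .
\end{aligned}
$$

The last bracket equals $f(y^*)-f(y)$. Put $D=2f(y)-\delta^2\ge0$, and define $D^+$ in the same way. Since $\nu^2\le8(D+\delta^2+\tau^2)$, the choice of $\xi$ yields

$$D^+\le\Big(1-\frac1{2\beta^4}\Big)D+\frac{\varepsilon(\delta^2+\tau^2)}{2\beta^4}. \tag{3.2}$$

Initially $D=n-\delta^2$. After $k_0$ iterations, $D\le\tau^2/2+\varepsilon(\delta^2+\tau^2)$, which implies (1.2).

Inequality (3.2) also shows that $\|M(y)\|_F^2\le\max\{n,(1+\varepsilon)\delta^2+\tau^2\}\le4n$ at every iterate, so $\nu\le6\sqrt n$. Feasibility gives $\nu\ge\delta+\tau$. ∎

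## 4. Computational cost

By Theorem 2.1 and Lemma 3.2, Algorithm 3.1 takes $\sqrt\chi\,\mathcal L$ steps, where $\chi$ is the largest value used. We now choose $P$. A run that exceeds the bounds below, or in which a factorization breaks down, is stopped. This can happen only in the failure event.

### 4.1. NF version

Take $P=\operatorname{diag}(s)$. Lemma 3.2 gives $P\preceq S$. By diagonal dominance,

$$M(c)\preceq2\operatorname{diag}\Big(\sum_{e\ni i}c_e\Big)\preceq\beta^2P,\qquad A\preceq\sqrt d\,\operatorname{diag}(\alpha)\preceq KP .$$

Since $y-g\le c/2$, it follows that

$$S+3M(u)\preceq A+5KM(c)\preceq6\beta^2KP .$$

We may therefore take $\chi=6\beta^2K$. Here $K\le1+\beta/(\delta+\tau)$. Also $\delta\le\|A\|_F$, because $-A$ is feasible. A step costs $O(dn)$ operations, and undoing the scaling proves the following.

**Theorem 4.1.** *If $A\in S_G$, the NF version returns, with probability at least $1-1/n$, a feasible $E$ satisfying (1.2). It uses*

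$$n\left(\frac{\|A\|_F}{\delta+\tau}\right)^{1/2}\mathcal L$$

*operations and $n\mathcal L$ storage. It computes no eigendecomposition and no factorization.*

### 4.2. F version

Fix $q\ge2$. At each iteration let $j\ge0$ be the least integer with $\tau q^j\ge\nu$, and put $\sigma=6\beta^5\tau q^j$. Then $3\beta^2\rho\le\sigma\le6\beta^5q\nu$. We have

$$\|S-A\|=\|M(y-g+c)\|\le\tfrac32\beta\rho\le\beta^2\rho,\qquad M(u)\preceq\tfrac12\beta^2\rho I .$$

Together with Lemma 3.2, these bounds give

$$S+3M(u)\preceq A+\sigma I\preceq S+2\sigma I\preceq(1+2\sigma\sqrt n/\nu)S .$$

In particular, $A+\sigma I$ is positive definite. We take

$$\chi=1+2\sigma\sqrt n/\nu=O(\beta^5q\sqrt n),\qquad P=(A+\sigma I)/\chi .$$

Each value of $j$ requires one factorization, which is stored and reused. Theorem 3.1 bounds the number of these values.

**Theorem 4.2.** *For any symmetric $A$ and any $q\ge2$, the F version returns, with probability at least $1-1/n$, a feasible $E$ satisfying (1.2). It uses at most*

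$$2+\log_q\big(12\sqrt n\,\|A\|_F/\tau\big)$$

*Cholesky factorizations of matrices $A+\sigma I$, and $q^{1/2}n^{1/4}\mathcal L$ steps. Each step costs one product with $A$, two triangular solves and $O(dn)$ further operations.*

**Corollary 4.1.** *Fix $d$, $\varepsilon$ and $b>0$, and let $\tau=n^{-b}\|A\|_F$. With probability at least $1-1/n$, a feasible $E$ satisfying (1.2) can be computed in:*

1. *$O(n^{3/2})$ operations if the graph of $A$ is planar;*
2. *$O(n^2)$ operations if it is a three-dimensional cubic grid;*
3. *$O(n^3)$ operations for every symmetric $A$.*

*Proof*
Take $q=\max\{2,n^{1/4}\}$. There are $O(1+b)$ factorizations and $n^{3/8}\log^{O(1)}n$ steps. One factorization has the stated cost, using nested dissection [12] in the first two cases. The factors have $O(n\log n)$, $O(n^{4/3})$ and $O(n^2)$ nonzeros, respectively. In each case the total cost of the steps is of lower order. ∎

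### 4.3. A lower bound for local algorithms

Say that an algorithm has *radius $t$ and $b$ broadcast bits* if row $i$ of its output is determined by the following data:

- the graph, the fixed parameters and the random bits;
- the rows of $A$ within distance $t$ of $i$ in $G$;
- one common string of $b$ bits, which may depend arbitrarily on $A$ and on the random bits.

Each step of the NF version combines only data at bounded distance. The only global quantities are the initial scale, the powers of two $\nu$ and the rounded numbers $z_t$. For inputs with $\|A\|_F=n^{\Theta(1)}$, it therefore has radius $(\|A\|_F/(\delta+\tau))^{1/2}\mathcal L$ and $\mathcal L$ broadcast bits.

**Theorem 4.3.** *Let $G$ consist of $N\ge30$ disjoint cycles of length $\ell\ge12$. There is a family of matrices $A\in S_G$, with $\|A\|_F=\Theta(\sqrt n)$ and $\|A\|_F/\delta=\Theta(\ell^2)$, with the following property. No algorithm of radius at most $\ell/4$ and at most $N/10$ broadcast bits returns, on every member and with probability at least $1/2$, a feasible $E$ with $\|E\|_F\le1.005\,\delta$.*

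*Proof*
Let $\mu=2-2\cos(\pi/\ell)$. Mark one edge in each cycle and give it a sign. Give all other edges the sign $+1$. Let $Z$ be the signed adjacency matrix, and put $A=(2-\mu)I-Z$.

On a cycle with negative sign, the largest eigenvalue of $Z$ is $2-\mu$, so $E^*$ vanishes. On a cycle with positive sign, testing with the all-ones vector shows that the $3\ell$ admissible entries of a feasible correction sum to at least $\mu\ell$. Setting each entry to $\mu/3$ produces the semidefinite block $(1-\mu/3)(2I-Z)$, so this correction is optimal.

With $k$ positive signs we therefore have $\delta^2=k\ell\mu^2/3$. The family consists of the matrices with $k\ge N/4$. By Hoeffding's inequality, it contains all but a fraction $e^{-N/8}$ of the sign choices.

Fix the random bits and the broadcast string. In each cycle, at least $\ell/3$ output rows do not depend on any sign. Every successful output satisfies

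$$\|E-E^*\|_F^2\le\|E\|_F^2-\delta^2\le N\ell\mu^2/270 .$$

Suppose that two sign choices produce this string, both succeed, and differ in $j$ cycles. On the rows just described their outputs agree, while their optimal corrections are at squared distance at least $j\ell\mu^2/9$. The triangle inequality gives $j/9\le4N/270$, and so $j<N/4$.

Each string thus serves at most a fraction $e^{-N/8}$ of all sign choices. The average success probability is at most $2^{N/10}e^{-N/8}<0.2$. Success with probability $1/2$ on the whole family would make it at least $(1-e^{-N/8})/2>0.4$. ∎

Taking $N=\ell$ shows that the exponent $1/2$ in the radius of the NF version is optimal, even for $d=3$.

## 5. Concluding remarks

For patterns of bounded degree, the two advantages sought in [13], no eigendecomposition and no fill-in, can be kept while approximating the true distance to the sparse semidefinite matrices within any fixed factor greater than one. If factorizations are allowed, the dependence on $\|A\|_F/\tau$ becomes polylogarithmic. When $G$ has no edges, Theorem 4.2 gives a nearly minimal diagonal modification of any symmetric matrix, with no restriction on its pattern. A constraint $A+E\succeq tI$ is handled by applying the algorithm to $A-tI$.

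These are complexity results. The polynomial hidden in $\mathcal L$ has high degree, and we have neither analysed rounding errors nor run numerical experiments. We do not know whether the dependence on $1/\varepsilon$ can be made logarithmic, or how far the dependence on $d$ can be reduced.
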